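# Sparsifying the Nonconvex Cost: The Communication Complexity of Collaborative Rotation Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and How showed that a sparsified Schur complement of a graph Laplacian approximates the reduced Hessian of rotation averaging, near a minimizer and under small noise. We ask how well a short message can describe the reduced *cost*, at all separator rotations and for arbitrary measurements. Consider a problem on $\mathrm{SO}(2)$ or $\mathrm{SO}(3)$ with $n$ rotations and $k$ separators. We prove that the same sparsified matrix, together with a minimizer of the robot's own cost, describes the reduced cost within a factor $O(\log n)$. More generally, if computation is unrestricted, one upload of $O(k+ne^{-c\Lambda})$ scalars gives a solution within any factor $\Lambda\ge\Lambda_0$ of the global optimum. This trade-off is optimal up to the constant in the exponent and a factor $n^{o(1)}$. For $1\le\Lambda\le c\log n$, every randomized protocol needs $n^{1-o(1)}e^{-C\Lambda}$ bits in the worst case, with any number of rounds. This holds already for two robots with $O(\Lambda^2\log n)$ separators. The obstruction is topological: for unit quaternions with signed measurements, $O(k)$ scalars give a constant factor.

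## I. Introduction

In collaborative rotation averaging, a robot affects the rest of its team only through its *separators*, the variables involved in inter-robot measurements. Everything the team needs from that robot is therefore contained in one function. This function, the *reduced cost*, gives the least local cost compatible with each choice of separator rotations.

For a quadratic cost, the reduced cost is described by a Schur complement. Tian and How [1] showed that the Hessian of rotation averaging is close to a graph Laplacian near a minimizer. A robot can then upload a spectral sparsifier of a Laplacian Schur complement, whose size is nearly linear in the number of separators. The resulting method converges linearly, provided that the noise is small and the initial guess is good.

This raises a question about the function behind the Hessian. *Can the nonconvex reduced cost itself be sparsified?* A positive answer would give a guarantee after one upload, with no initial guess and no noise assumption.

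The answer depends on the number of *interior* variables, which plays no role in the size of a spectral sparsifier. Keeping about one interior variable in $s$ loses a factor $O(\log s)$, and no other use of the same bandwidth does substantially better.

**Contributions.** Our results concern $\mathrm{SO}(2)$ and $\mathrm{SO}(3)$, under the squared geodesic or chordal cost.

- We prove that a sparsified Laplacian Schur complement approximates the reduced cost everywhere. The factor is $O(\log n)$ when only the separators are kept, and $O(\log s)$ when $O(n\log s/s)$ further vertices are kept (Theorem 1). Weights and measurements are arbitrary.
- We obtain a one-round protocol with factor $\Lambda\ge\Lambda_0$ that transmits $O(k+ne^{-c\Lambda})$ scalars (Theorem 2).
- For $1\le\Lambda\le c\log n$, we prove an unconditional lower bound of $n^{1-o(1)}e^{-C\Lambda}$ bits for all interactive protocols (Theorem 3). In particular, describing the reduced cost within a fixed factor can take a number of bits exponential in the number of separators.

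These are worst-case results about communication. Our protocol lets each party solve its own nonconvex subproblem exactly, and we do not optimize constants.

**Paper Organization.** Section II reviews earlier work and Section III defines the problem. Section IV relates the reduced cost to the Laplacian. Section V gives the protocol and the lower bound. The proofs are in the appendices.

### Notations and Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

**Laplacians.** For a Laplacian with edge weights $w$ and vectors $X_i$ at the vertices, the *energy* is $E(X)=\sum w_{ij}\|X_i-X_j\|^2$. Given values on a vertex set $\mathcal T$, the energy is minimized by the harmonic extension. The minimum is the energy of a Laplacian $S_{\mathcal T}$ on $\mathcal T$, the Schur complement. By [2], every Laplacian $S$ on $t$ vertices has a *sparsifier*: a Laplacian $\widetilde S$ with $O(t)$ edges and $S\preceq\widetilde S\preceq2S$.

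**Rotations.** Throughout, $d\in\{2,3\}$, and $\mathbf d(R,R')\in[0,\pi]$ is the rotation angle of $R^{-1}R'$. This distance is bi-invariant. Since $\|R-R'\|_F\asymp\mathbf d(R,R')$, all proofs apply to the chordal cost with different constants. We write $\rho(t)$ for the rotation by $2\pi t$ about a fixed axis.

**Parity of Loops.** A loop in $\mathrm{SO}(2)$ is *odd* if its winding number is odd. A loop in $\mathrm{SO}(3)$ is *odd* if it is not contractible. The loop $\rho|_{[0,1]}$ is odd in both cases. We use three standard facts:

1. Parity is a homomorphism from the first homology group to $\mathbb F_2$.
2. An odd loop has length at least $2\pi$.
3. Two loops at pointwise distance less than $\pi$ have the same parity.

## II. Related Works

### A. Collaborative Estimation

Elimination of interior variables underlies DDF-SAM [3] and the method of Tian and How [1], which is the closest earlier work. Both transmit quadratic models. Recent work also studies overlapping subdomains [4]. Certifiable methods reach the global optimum when a semidefinite relaxation is exact, as happens under a graph-dependent noise bound [5], [6]. Communication lower bounds are known for linear systems and convex problems [7], [8]. We are not aware of earlier results that determine the communication needed to approximate the global optimum of rotation averaging.

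### B. Vertex Sparsification

The cuts separating $k$ terminals can be approximated within $O(\log k/\log\log k)$ by a graph on the terminals alone [9]. Such results are closely tied to Lipschitz extension [10]. Corollary 2 below rules out an analogous guarantee for rotations. Adding auxiliary terminals is a familiar device in algorithms for Schur complements [11]. We use it to control a nonlinear extension, with a loss that is only logarithmic in the compression ratio.

### C. Manifold-Valued Extensions and Linear Equations

Our upper bound uses the averaging idea of Hardt and Lin [12], who project a Euclidean extension onto a manifold after a shift. Mironescu and Van Schaftingen [13] survey and extend this theory, including the obstruction caused by the fundamental group. The logarithmic energy of a vortex is classical [14], [15], and Lemma 4 is a discrete version of it.

Encoding linear equations by the faces of a complex is standard in computational topology; see, for example, [16]. Using imperfect completeness to force sparse solutions follows Håstad [17]. We combine these ideas with linear proofs of proximity [18] to place a large communication problem behind very few separators.

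## III. Problem Formulation

Let $G=(\mathcal V,\mathcal E)$ be a graph with $n$ vertices, possibly with parallel edges. Each edge carries a measurement $\widetilde R_{ij}\in\mathrm{SO}(d)$ and a weight $\kappa_{ij}>0$. The rotation averaging cost is

$$f(R)=\sum_{(i,j)\in\mathcal E}\kappa_{ij}\,\mathbf d(R_i\widetilde R_{ij},R_j)^2,\qquad f^\star=\min_R f(R).$$

For $\mathcal T\subseteq\mathcal V$, the *reduced cost* is

$$F_{\mathcal T}(R_{\mathcal T})=\min_{R_{\mathcal V\setminus\mathcal T}}f(R).$$

We adopt the server-client model of [1]. The vertices are partitioned among robots, so that $f=f_c+\sum_\alpha f_\alpha$. Robot $\alpha$ knows the cost $f_\alpha$ of its own edges, and the server knows the cost $f_c$ of the inter-robot edges. The endpoints of inter-robot edges are the separators, and $k$ is their number.

**Problem 1 (Approximate Collaborative Rotation Averaging).** Given $\Lambda\ge1$, each robot must output its own rotations so that $f(R)\le\Lambda f^\star$. Only communication is charged.

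When counting bits, we assume that the total weight is at most $n^2$ and require only $f(R)\le\Lambda f^\star+1$. We call this the *finite-precision version*.

## IV. Laplacian Approximation of the Reduced Cost

In this section, $f$ is the cost of a single robot and $\widehat R$ is a minimizer of $f$. Given $\mathcal T$, let $\widetilde w$ be the edge weights of a sparsifier of the Schur complement $S_{\mathcal T}$ of the Laplacian with weights $\kappa$. Define

$$\widetilde f(R_{\mathcal T})=f^\star+\sum_{(i,j)}\widetilde w_{ij}\,\mathbf d(R_i\widehat R_i^{-1}\widehat R_j,R_j)^2. \tag{1}$$

Apart from its constant term, (1) is a rotation averaging cost with $O(|\mathcal T|)$ consistent measurements.

**Theorem 1 (Global Approximation of the Reduced Cost).** *Consider any instance on $\mathrm{SO}(d)$ with $n$ vertices, a set $\mathcal C$ of $k$ vertices, and an integer $s\ge2$. There is a set $\mathcal T\supseteq\mathcal C$, independent of the measurements, with*

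$$|\mathcal T|\le k+Cn\,\frac{\log s}{s},$$

*such that for every $R_{\mathcal T}\in\mathrm{SO}(d)^{\mathcal T}$,*

$$c\,\widetilde f(R_{\mathcal T})\le F_{\mathcal T}(R_{\mathcal T})\le C(\log s)\,\widetilde f(R_{\mathcal T}). \tag{2}$$

*If $s\ge n$, one can take $\mathcal T=\mathcal C$. If $\mathrm{SO}(d)$ is replaced by the unit quaternions $S^3$ with the spherical distance, then (2) holds with $\mathcal T=\mathcal C$ and without the factor $\log s$.*

The proof is in Appendix I. We extend the given rotations harmonically in a Euclidean space and project back onto the group. An edge of length $\delta$ that lies far from the group loses a factor $\log(1/\delta)$ in this projection. With arbitrary weights, $\delta$ can be arbitrarily small. The main step is to choose $\mathcal T$ so that the total *current* on such edges is at most $Cs^5$ times the energy.

**Remark 1 (Connection with [1]).** For $\mathcal T=\mathcal C$, the matrix in (1) is the one uploaded in [1], at constant sparsification accuracy. Together with $\widehat R_{\mathcal C}$ and $f^\star$, that message already describes the whole reduced cost within $O(\log n)$.

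**Remark 2 (Quaternion signs).** A measurement in $\mathrm{SO}(3)$ determines a quaternion only up to sign. The $\mathrm{SO}(3)$ cost is four times the minimum of the quaternion cost over these signs. The last part of Theorem 1 applies when the signs are given.

## V. Algorithms and Performance Guarantees

### A. A Protocol with One Upload

**Algorithm 1 (parameter $s$).**

1. Each robot minimizes $f_\alpha$, applies Theorem 1 to its separators, and uploads $\widetilde f_\alpha$.
2. The server minimizes $f_c+\sum_\alpha\widetilde f_\alpha$ and returns to each robot its separator rotations.
3. Each robot minimizes $f_\alpha$ with those rotations fixed.

**Theorem 2 (Guarantee of Algorithm 1).** *There is an absolute constant $\Lambda_0$ such that, for every $\Lambda\ge\Lambda_0$ and a suitable $s$, Algorithm 1 solves Problem 1 for any number of robots. It uploads $O(k+ne^{-c\Lambda})$ scalars and downloads $O(k)$ scalars. For the finite-precision version, $O(\log n)$ bits per scalar suffice.*

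The proof is in Appendix II.

### B. A Lower Bound for All Protocols

For Laplacian systems, further rounds improve a constant-factor approximation to any desired accuracy [1]. The next theorem shows that no such refinement is possible for the global rotation problem.

**Theorem 3 (Communication Lower Bound).** *Let $n$ be sufficiently large and $1\le\Lambda\le c\log n$. Suppose a randomized protocol solves the finite-precision version of Problem 1 on $\mathrm{SO}(d)$ with probability at least $2/3$. Then, regardless of the number of rounds, it uses at least*

$$n\exp\!\big(-C\Lambda-C\sqrt{\log n}\big)$$

*bits in the worst case over instances with at most $n$ vertices. This holds even for two robots, $O(\Lambda^2\log n)$ separators, and measurements that are all within angle $e^{-\Lambda}$ of the identity.*

The proof is in Appendix III. A cycle of rotations stores one bit, its parity. An $N\times N$ grid glued along three cycles costs $O(1)$ if their parities sum to zero, and $\Omega(\log N)$ otherwise. Such grids let each robot express a large private set through a few shared cycles.

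**Corollary 1 (Optimal Factor for a Given Budget).** *Let $k\ge C\log^3n$ and $Ck\log n\le b\le n\exp(-C\sqrt{\log n})$. In the finite-precision version with at most $n$ vertices and $k$ separators, the best worst-case factor achievable with $b$ bits is $\Theta(\log(n/b))$. One upload and one download achieve this order.*

**Corollary 2 (Exponential Size in the Number of Separators).** *Let $k$ be sufficiently large and $1\le\Lambda\le ck^{1/3}$. Consider any scheme that encodes, for each instance with $|\mathcal C|\le k$, a function $\widetilde F$ with $\widetilde F\le F_{\mathcal C}\le\Lambda\widetilde F$. It needs $2^{\Omega(k/\Lambda^2)}$ bits on one of the local graphs constructed for Theorem 3.*

**Remark 3 (Small noise).** At $\Lambda=c\log n$, the hard measurements are within $n^{-c}$ of those generated by the ground truth $R_i=I$. This is consistent with [1], where the admissible noise depends on the graph and a good initial guess is assumed. The lower bound also applies to pose graph optimization, by setting all translation measurements to zero.

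## VI. Conclusion

The sparsified Schur complement describes the nonconvex cost of rotation averaging globally, within a logarithmic factor. Adding selected interior vertices gives a communication trade-off that no interactive protocol can substantially improve. Two questions remain open. One is whether the factor $\exp(C\sqrt{\log n})$ in Theorem 3 can be removed. The other is whether restricted graph families, such as planar graphs, admit constant-factor summaries of size nearly linear in $k$.

## Appendix I. Analysis of the Reduced Cost

### A. A Random Retraction

We identify the group with a subset $\mathcal M$ of a Euclidean space. For $\mathrm{SO}(2)$ and $S^3$, we use the unit spheres of $\mathbb R^2$ and $\mathbb R^4$. For $\mathrm{SO}(3)$, a rotation with unit quaternion $\pm q$ is identified with the symmetric $4\times4$ matrix $qq^\top$. In each case, the Euclidean distance on $\mathcal M$ is within constant factors of $\mathbf d$. Let $\chi(X)$ be the Euclidean distance from $X$ to $\mathcal M$.

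**Lemma 1.** *There is a random map $\Pi:\operatorname{conv}\mathcal M\to\mathcal M$ that fixes $\mathcal M$ and satisfies, for $\delta=\|X-Y\|>0$,*

$$\mathbb E\|\Pi X-\Pi Y\|^2\le C\delta^2\log(e+1/\delta).$$

*The bound improves to $C\delta^2$ if $\chi(X)\le1/8$ or if $\mathcal M=S^3$.*

*Proof.* Let $P(W)$ maximize $\langle W,x\rangle$ over $x\in\mathcal M$, with a fixed rule for ties. For spheres, put $\gamma(W)=\|W\|$. For symmetric matrices, let $\gamma(W)$ be the gap between the two largest eigenvalues. In both cases $\gamma$ is $2$-Lipschitz, equals $1$ on $\mathcal M$, and satisfies

$$\langle W,P(W)-x\rangle\ge\tfrac12\gamma(W)\|P(W)-x\|^2\qquad(x\in\mathcal M).$$

For matrices, this follows by expanding in an eigenbasis and using $\|qq^\top-pp^\top\|^2=2(1-\langle p,q\rangle^2)$. Take $x=P(W')$ and add $\langle W',P(W')-P(W)\rangle\ge0$. This gives

$$\gamma(W)\,\|P(W)-P(W')\|\le2\|W-W'\|.$$

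Draw one vector $Z$ uniformly from the unit ball. Set $W_X=X+\chi(X)Z$ and $\Pi X=P(W_X)$. Then $\Pi$ fixes $\mathcal M$, and $\|W_X-W_Y\|\le2\delta$. Hence

$$\|\Pi X-\Pi Y\|^2\le C\min\{1,\delta^2/\gamma(W_X)^2\}.$$

If $\chi(X)\le1/8$, then $\chi(W_X)\le1/4$, so $\gamma(W_X)\ge1/2$ and we are done.

Otherwise, $W_X$ has bounded density on a fixed bounded set. It follows that $\Pr[\gamma(W_X)\le t]\le Ct^\nu$, where $\nu=4$ for $S^3$ and $\nu=2$ for $\mathrm{SO}(d)$. For spheres, this is the volume of a ball. For symmetric matrices, it holds because Lebesgue measure induces the density $C\prod_{i<j}|\lambda_i-\lambda_j|$ on the eigenvalues. Therefore

$$\mathbb E\min\Big\{1,\frac{\delta^2}{\gamma(W_X)^2}\Big\}=\int_\delta^\infty\frac{2\delta^2}{t^3}\Pr[\gamma(W_X)\le t]\,dt\le C\delta^2\int_\delta^\infty\frac{\min\{1,t^\nu\}}{t^3}\,dt.$$

The last integral is $O(\log(e+1/\delta))$ for $\nu=2$ and $O(1)$ for $\nu=4$. ∎

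### B. Selecting the Retained Vertices

Let $H$ be a connected simple graph with $n$ vertices, $O(n)$ edges, and weights $w$. Fix $2\le s\le n$. From each vertex $v$, run Prim's procedure, which repeatedly adds a heaviest edge leaving the set reached so far. Let $P_v$ be the first $s$ vertices reached, including $v$.

Call $\mathcal T$ *admissible* if:

- it meets every $P_v$;
- every vertex outside $\mathcal T$ has degree at most $s$ and belongs to at most $s^2$ of the sets $P_v$.

There is an admissible set of size $O(n\log s/s)$. To construct it, sample each vertex with probability $(\log s)/s$, and add $v$ whenever $P_v$ is missed. Each $P_v$ is missed with probability at most $1/s$. Then add the $O(n/s)$ vertices that violate the second condition.

Supersets of admissible sets are admissible. For $s=n$, every nonempty set is admissible.

**Lemma 2.** *Let $\mathcal T$ be admissible, and let $X$ be the harmonic extension in $H$ of values in $\mathcal M$ on $\mathcal T$. Write $\delta_{uv}=\|X_u-X_v\|$ and $\mathcal B=\{v:\chi(X_v)>1/8\}$. Then*

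$$\sum_{v\in\mathcal B}\sum_{u\sim v}w_{uv}\delta_{uv}\le Cs^5E_H(X).$$

*Proof.* Fix $v\in\mathcal B$, so that $v\notin\mathcal T$. List the vertices reached from $v$ as $v=v_1,\dots,v_j$, stopping at the first one in $\mathcal T$. Then $2\le j\le s$. Let $e_i$ be the edge that adds $v_i$, and put $\lambda_v=\min_{2\le i\le j}w(e_i)$.

If this minimum is attained at index $i$, let $A=\{v_1,\dots,v_{i-1}\}$. This set avoids $\mathcal T$, so at most $s^2$ edges leave it. By Prim's rule, each has weight at most $\lambda_v$.

Consider one coordinate $x$ of $X$. Its current flows from higher to lower values and is conserved outside $\mathcal T$. It therefore decomposes into simple directed paths with both ends in $\mathcal T$. A path through $v$ uses two edges at $v$ and at least two edges of the cut $\partial A$. Hence

$$\sum_{u\sim v}w_{uv}|x_u-x_v|\le\sum_{ab\in\partial A}w_{ab}|x_a-x_b|\le Cs^2\lambda_v,$$

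where we used that $X$ takes values in $\operatorname{conv}\mathcal M$. Summing over the boundedly many coordinates gives

$$\sum_{u\sim v}w_{uv}\delta_{uv}\le Cs^2\lambda_v. \tag{3}$$

The edges $e_2,\dots,e_j$ contain a path from $v$ to $v_j$, and $X_{v_j}\in\mathcal M$. Their lengths therefore sum to more than $1/8$. By Cauchy–Schwarz,

$$\lambda_v\le64s\sum_{i=2}^jw(e_i)\delta_{e_i}^2. \tag{4}$$

Each $e_i$ has an endpoint in $P_v\setminus\mathcal T$. A fixed edge thus occurs in (4) for at most $2s^2$ vertices $v$. Combining (3) and (4) and summing over $v$ proves the lemma. ∎

### C. Proof of Theorem 1

*Removing the measurements.* Put $Z_i=R_i\widehat R_i^{-1}$ and

$$f^0(R)=\sum\kappa_{ij}\,\mathbf d(R_i\widehat R_i^{-1}\widehat R_j,R_j)^2=\sum\kappa_{ij}\,\mathbf d(Z_i,Z_j)^2.$$

By bi-invariance, the residuals of an edge in $f$ and $f^0$ differ by at most $\mathbf d(\widehat R_i\widetilde R_{ij},\widehat R_j)$. Thus $|\sqrt{f(R)}-\sqrt{f^0(R)}|\le\sqrt{f^\star}$. Since $f^\star\le f(R)$,

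$$\tfrac15\big(f^\star+f^0(R)\big)\le f(R)\le2\big(f^\star+f^0(R)\big).$$

Let $H$ be a sparsifier of the whole graph, and let $Q(Z_{\mathcal T})$ be the least $H$-energy of a Euclidean extension of $Z_{\mathcal T}$. Constant-factor comparisons of energies survive minimization, so

$$f(R)\asymp f^\star+E_H(Z),\qquad\widetilde f(R_{\mathcal T})\asymp f^\star+Q(Z_{\mathcal T}).$$

The lower bound in (2) follows from $E_H(Z)\ge Q(Z_{\mathcal T})$. For the upper bound, it remains to find an $\mathcal M$-valued extension with energy at most $C(\log s)Q(Z_{\mathcal T})$.

*Constructing the extension.* We treat the components of $H$ separately. On a component that misses $\mathcal C$, retain no vertex and use a constant extension. Isolated vertices need no argument. On every other component, replace $s$ by the size of the component if that is smaller. Choose an admissible set containing the vertices of $\mathcal C$ in that component, adding none when $s$ equals its size. This gives the stated size of $\mathcal T$.

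Let $X$ be the harmonic extension. Then $\Pi X$ is an $\mathcal M$-valued extension. For all $\delta>0$,

$$\log(e+1/\delta)\le\log(e+s^5)+\frac1{s^5\delta}.$$

Apply the first bound of Lemma 1 to edges that meet $\mathcal B$, and the improved bound to the other edges. Together with Lemma 2, this yields

$$\mathbb E\,E_H(\Pi X)\le C(\log s)E_H(X)+\frac C{s^5}\sum_{v\in\mathcal B}\sum_{u\sim v}w_{uv}\delta_{uv}\le C(\log s)\,Q(Z_{\mathcal T}).$$

Some realization of $\Pi$ satisfies this bound. For $S^3$, take $\mathcal T=\mathcal C$ and use the improved bound on every edge. ∎

## Appendix II. Proof of Theorem 2

Let $g=f_c+\sum_\alpha\widetilde f_\alpha$. Evaluating the lower bound in (2) at a global minimizer of $f$ gives $\min g\le Cf^\star$. By the upper bound in (2), the output satisfies

$$f(R)\le C(\log s)\min g\le C_1(\log s)f^\star$$

for an absolute constant $C_1$. Choose $s=\min\{n,\lfloor e^{\Lambda/C_1}\rfloor\}$.

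The constant terms in (1) need not be sent. The remaining data consist of $O(\sum_\alpha|\mathcal T_\alpha|)=O(k+ne^{-c\Lambda})$ scalars. The reply consists of $k$ rotations.

Suppose the total weight is at most $n^2$. The trace of a Schur complement is at most that of the original Laplacian, so the sparsifiers have total weight $O(n^2)$. All costs involved are then Lipschitz in the transmitted weights and rotations, with constants polynomial in $n$. Rounding to a sufficiently small inverse-polynomial precision adds at most $1$ to the final bound. ∎

## Appendix III. Communication Lower Bound

We use three published results.

**(F1) Disjointness [20].** Deciding whether two privately held subsets of $[B]$ intersect, with error at most $1/3$, requires $\Omega(B)$ bits.

**(F2) Good codes [19].** There is $\delta_0\in(0,1)$ such that, for every $B$, some linear code $\mathrm{Enc}:\mathbb F_2^B\to\mathbb F_2^{B'}$ has relative distance at least $\delta_0$, length $B'=O(B)$, and an XOR circuit of size $O(B)$.

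**(F3) Linear proofs of proximity [18, Sections 3 and 8.4].** For each $\delta>0$ there are $\sigma,C_\delta>0$ with the following property. Consider an XOR circuit of size $S$ that accepts its input $u$ when all outputs vanish. There is a list of at most $S\exp(C_\delta\sqrt{\log S})$ homogeneous linear equations over $\mathbb F_2$, each involving at most three input or auxiliary variables, such that:

- every accepted input extends to a solution of all the equations;
- if an assignment violates less than a $\sigma$ fraction of the equations, then its input part is within relative Hamming distance $\delta$ of an accepted input.

In [18], each test consists of a bounded number of parity checks of bounded length. Splitting these checks with variables for partial sums gives the form above and changes only the constants.

### A. Encoding a Set by Linear Equations

Let $L\ge4$ be a power of two and let $B\ge L$. A *system* is a list of equations $a+a'+a''=0$ over $\mathbb F_2$, with positive weights summing to one. Each term is a variable or one of the constants $\mathbf0,\mathbf1$. The *violation* of an assignment is the total weight of the equations it fails.

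**Lemma 3.** *There is an absolute constant $\eta\in(0,1/4]$ for which the following holds. For some $h=O(L\log B)$, each $A\subseteq[B]$ has a system $\Phi_A$ with distinguished variables $x\in\mathbb F_2^h$ such that:*

*(a) If $A\cap A'\ne\emptyset$, then $\Phi_A$ and $\Phi_{A'}$ have assignments with the same $x$ and violation at most $1/L$.*

*(b) If $\Phi_A$ and $\Phi_{A'}$ have assignments with violation at most $\eta$ whose $x$-parts differ in at most $\eta h$ positions, then $A\cap A'\ne\emptyset$.*

*Each system has at most $S\exp(C\sqrt{\log S})$ equations, where $S=O(BL^2\log^2B)$.*

*Proof.* Write $|y|$ for Hamming weight. We first fix two linear maps on $\mathbb F_2^B$.

The first map $U:\mathbb F_2^B\to\mathbb F_2^h$ satisfies

$$0<|y|\le2L\quad\Longrightarrow\quad|Uy|\ge h/4. \tag{5}$$

A random matrix fails on a given $y$ with probability at most $e^{-h/8}$. There are at most $(B+1)^{2L}$ such $y$, so $h=O(L\log B)$ suffices.

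For the second map, take $r=\lfloor4\log_2B\rfloor+1$ random functions $\phi_i:[B]\to[L]$. Call the $rL$ sets $\phi_i^{-1}(j)$ *buckets*. A fixed $L$-element set has at most $L/4$ images under $\phi_i$ with probability at most $2^L4^{-L}$. This happens for at least half of the indices $i$ with probability at most

$$2^r2^{-Lr/2}\le2^{-Lr/4}<B^{-L}.$$

We can therefore fix the functions so that every set of at least $L$ elements meets at least one eighth of the buckets.

For each bucket, zero the coordinates of $y$ outside it and apply $\mathrm{Enc}$. Let $Ky$ be the concatenation of the results. Its relative weight is at most $1/L$ if $|y|=1$, and at least $\delta_0/8$ if $|y|\ge L$.

Put $\ell=hrLB'$. Consider a circuit with input $(y,\bar x,z,p)\in\mathbb F_2^B\times(\mathbb F_2^\ell)^3$. It accepts if $y$ is supported on $A$ and the blocks $\bar x,z,p$ consist of repeated copies of $Uy$, $Ky$, and $\sum_ay_a$, respectively. This is an XOR circuit of size $S=O(BL^2\log^2B)$.

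Apply (F3) with $\delta=\delta_0/64$. In the resulting equations, substitute repeated copies of $x$ for $\bar x$, and $\mathbf1$ for every coordinate of $p$. Give these equations equal weights totaling $1/2$. Add the $\ell$ equations $z_j=0$, with equal weights totaling $1/2$. Pad short equations with $\mathbf0$. This defines $\Phi_A$.

For (a), let $y$ be the indicator of one element of $A\cap A'$, and extend the corresponding accepted inputs. Only equations $z_j=0$ can fail, and at most a $1/L$ fraction of them do.

For (b), fix $\eta<\min\{\sigma/2,\delta_0/32\}$. An assignment with violation at most $\eta$ has its input within $4\delta\ell$ positions of an accepted input. Let $y$ be the first block of that accepted input. Comparing the other three blocks shows:

- $|y|$ is odd, because $4\delta<1$;
- $Ky$ has relative weight at most $2\eta+4\delta<\delta_0/8$, so $|y|<L$;
- $|x+Uy|\le4\delta h$.

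The second assignment gives a vector $y'$ with the same properties. Then $|U(y+y')|\le(8\delta+\eta)h<h/4$, so $y=y'$ by (5). This nonzero vector is supported on $A\cap A'$. ∎

### B. The Cost of an Odd Boundary

Let $N=2^L$. Assign rotations to the vertices of the grid $\{0,\dots,N\}^2$, and join adjacent rotations by minimizing geodesics. With $\delta_e$ the length assigned to edge $e$, define

$$J=\sum_{e\text{ interior}}\delta_e^2+N\sum_{e\text{ on the boundary}}\delta_e^2.$$

**Lemma 4.** *(a) If the boundary loop is odd, then $J\ge L$.*

*(b) Suppose the boundary rotations lie in the image of $\rho$, have steps of at most $4\pi/N$, and have counterclockwise winding number $m\in\{0,1\}$. Then some extension has $J\le C(1+mL)$.*

*Proof.* (a) Fix $t\in\{1,2,4,\dots,N/2\}$ and a residue modulo $t$. Cut the square along all horizontal and vertical lines whose coordinate has this residue. Every resulting cell has at most $4t$ boundary edges.

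Since parities add, some cell has an odd boundary, of length at least $2\pi$. On that boundary, edges with $\delta_e\ge\pi/(4t)$ have total length at least $\pi$. An interior edge lies on a cutting line for exactly one residue. Averaging over residues gives

$$\pi\le\frac1t\sum_{e\text{ interior}}\delta_e\,\mathbb 1\Big[\delta_e\ge\frac\pi{4t}\Big]+\frac{4t}\pi\sum_{e\text{ on the boundary}}\delta_e^2.$$

Sum over the $L$ values of $t$. The sum of $1/t$ over powers of two with $t\ge\pi/(4\delta_e)$ is at most $8\delta_e/\pi$, and $\sum t\le N$. Hence $\pi L\le8J/\pi$, which implies $J\ge L$.

(b) Let $\vartheta$ be the polar angle about $(\frac{N+1}2,\frac{N+1}2)$. Subtract $m\vartheta$ from the boundary angle. The difference has winding number zero, so it lifts to a real function on the boundary.

This function is $(C/N)$-Lipschitz in the grid metric, because distance along the boundary is at most twice the grid distance. Extend it with the same Lipschitz constant and add back $m\vartheta$.

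The Lipschitz part and the boundary edges contribute $O(1)$ to $J$. Across an edge at distance $u$ from the center, $\vartheta$ changes by $O(1/u)$ modulo $2\pi$. The squares of these changes sum to $O(\log N)$. ∎

### C. The Two-Robot Instance

Robot 1 builds the following graph from $\Phi_A$, and robot 2 builds it from $\Phi_{A'}$. Measurements equal $I$ unless stated otherwise.

1. **Variables.** Create an anchor $o$. For each variable $a$, and for the constant $\mathbf1$, create a cyclic sequence $a(0)=o,a(1),\dots,a(N)=o$ with new intermediate vertices. Put $\mathbf0(t)=o$ for all $t$. Unused variables other than the $x_i$ are omitted.
2. **Equations.** For an equation $a+a'+a''=0$ of weight $p$, create a new cycle $g$ of length $N/2$ through $o$. Glue the boundary of a new $N\times N$ grid counterclockwise along the closed walk $a\,a'a''g\,g$. Give its interior edges weight $p$ and its boundary edges weight $Np$. Self-loops have zero cost and are discarded.
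3. **The constant one.** Add the edges $(\mathbf1(t),\mathbf1(t+1))$ with measurement $\rho(1/N)$ and weight $NL$.
4. **Shared variables.** For each $i\in[h]$, add the edges $(x_i(t),x_i(t+1))$ with weight $N/h$.

Finally, for $i\in[h]$ and $0\le j<L$, join the two robots' copies of $x_i(jN/L)$ by an edge of weight $L/h$. These are the only inter-robot edges. They do not depend on $A$ or $A'$, and they create at most $2hL$ separators.

Given rotations $R$, fix one minimizing geodesic for each adjacent pair of vertices. Each robot then obtains a *decoded assignment*, in which a variable takes the parity of its cycle.

**Lemma 5.** *(a) If $A\cap A'\ne\emptyset$, then $f^\star\le C_0$ for an absolute constant $C_0\ge1$.*

*(b) If $f(R)\le\eta L$, then the decoded assignments have violation at most $\eta$, and their $x$-parts differ in at most $\eta h$ positions.*

*Proof.* (a) Take the assignments from Lemma 3(a). If a term $a$ has value $\xi_a\in\{0,1\}$, put $R_{a(t)}=\rho(\xi_at/N)$. For each equation, let its cycle $g$ wind $-\lfloor(\xi_a+\xi_{a'}+\xi_{a''})/2\rfloor$ times at constant speed.

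The boundary of the grid then has winding number $0$ if the equation holds and $1$ otherwise. By Lemma 4(b), all grids together cost at most $C(1+L\cdot L^{-1})$. The edges of step 4 cost $O(1)$. The edges of step 3 and the inter-robot edges cost zero.

(b) Let $r_t$ be the residual angles on one robot's edges from step 3. Since $NL\sum r_t^2\le L/4$, Cauchy–Schwarz gives $\sum r_t\le1/2$. Hence $R_{\mathbf1(t)}$ is within $1/2$ of $R_o\rho(t/N)$ for all $t$. The interpolated loop stays within $1+4\pi/N<\pi$ of $R_o\rho$, so it is odd.

Both constants therefore have their intended parities. Since $g$ is traversed twice, a grid has an odd boundary exactly when its equation is violated. Lemma 4(a) bounds each violation by $f(R)/L\le\eta$.

Now suppose the two cycles for $x_i$ have different parities. The inter-robot edges divide this pair of cycles into $L$ closed walks, one of which must be odd. That walk has two inter-robot edges and $2N/L$ edges from step 4. The reciprocals of their weights sum to $4h/L$. By Cauchy–Schwarz, its cost is at least

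$$\frac{(2\pi)^2}{4h/L}\ge\frac Lh.$$

Different indices $i$ use different edges, so at most $\eta h$ indices disagree. ∎

### D. Proof of Theorem 3

Let $L$ be the least power of two with $L\ge(C_0\Lambda+1)/\eta$. Then $L=\Theta(\Lambda)$ and $L\ge4(\Lambda+1)$. In particular, every measurement is within $2\pi2^{-L}\le e^{-\Lambda}$ of $I$.

Each equation contributes $O(N^2)$ vertices. For $B\le n$, Lemma 3 bounds the total number of vertices by $B4^L\exp(C_2\sqrt{\log n})$, with $C_2$ absolute. Choose

$$B=\big\lfloor n\,4^{-L}\exp(-C_2\sqrt{\log n})\big\rfloor.$$

If $c$ is small enough and $n$ is large, then $B\ge n^{2/3}$. The instance has at most $n$ vertices, total weight $O(LN^2)\le n$, and $O(\Lambda^2\log n)$ separators.

Two players holding $A$ and $A'$ build their graphs and run the protocol. The server has no private input, so one player can simulate it. They then decode their outputs and accept if the hypothesis of Lemma 3(b) holds. Checking this takes $h+O(1)$ further bits.

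If the sets are disjoint, Lemma 3(b) shows that they never accept. If the sets intersect, then with probability at least $2/3$,

$$f(R)\le\Lambda C_0+1\le\eta L,$$

and they accept by Lemma 5(b). By (F1), the protocol uses $\Omega(B)-h-O(1)=\Omega(B)$ bits. This is the claimed bound. ∎

### E. Proofs of the Corollaries

*Corollary 1.* Theorem 2 fits within $b$ bits for some $\Lambda=O(\log(n/b)+\log\log n)$. In the stated range, this is $O(\log(n/b))$. For a sufficiently small constant $c'$, Theorem 3 with $\Lambda=c'\log(n/b)$ requires more than $b$ bits and uses $O(\log^3n)$ separators. ∎

*Corollary 2.* Choose $n$ with $\log n=\Theta(k/\Lambda^2)$, so that the construction above has at most $k$ separators. The assumption $\Lambda\le ck^{1/3}$ ensures that Theorem 3 applies. Its proof gives a lower bound of $\Omega(n^{2/3})$ bits.

An encoding of $\widetilde F$ yields a protocol. Robot 1 sends the encoding, and robot 2 minimizes $\widetilde F+f_c+f_2$. Robot 2 then returns robot 1's separator rotations using $O(k\log n)$ bits, and robot 1 extends them optimally. The result has cost at most $\Lambda f^\star+1$.

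Since $k\log n$ is polylogarithmic in $n$, some encoding has $\Omega(n^{2/3})=2^{\Omega(k/\Lambda^2)}$ bits. ∎
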